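# Policy Selection in Max-Min Multi-Objective Reinforcement Learning: A Two-Temperature Law and the Optimal Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-min multi-objective reinforcement learning can be posed as a game between a learner with entropy coefficient $\tau$ and an adversary with entropy coefficient $\tau_w$. Max-min policies need not be unique or Pareto optimal, so we ask which one this game selects. As both coefficients vanish, the answer depends only on $L=\lim\tau_w\log(1/\tau)$. The game is leximin fair up to height $L$ above the max-min value, and it spends all remaining freedom on entropy. In particular, with $\tau=\tau_w$ it selects a Pareto-dominated policy whenever any max-min policy is dominated. We then find the exact threshold on the learner's regularization up to which some adversary can guarantee approximate fairness, and construct an adversary that reaches it. For $K$ objectives and accuracy $\epsilon\to0$, the threshold has order $\epsilon^K$, whereas the entropy-regularized adversary can require $\tau\le 2^{-\Omega(1/\epsilon)}$.

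## 1 Introduction

Multi-Objective Reinforcement Learning (MORL) studies sequential decisions with several reward signals. When the signals belong to different users, a common goal is to maximize the smallest expected return. This criterion says nothing about the other returns. At an intersection where one congested road fixes the minimum, a max-min controller is free to waste green time on all other roads.

Byeon et al. [3] formulate max-min MORL as a zero-sum game. A learner chooses a policy, an adversary chooses weights on the objectives, and each has its own entropy regularizer. Their ERAM algorithm seeks the equilibrium of this game, and their ARAM algorithm adds an adaptive reference weight. They observe that regularization changes the optimal value only slightly. This controls the worst objective, but leaves open what the others receive.

In this paper, we ask **which max-min policy the regularized game selects, and whether another adversary could select better**. The two entropies turn out to work against each other. The adversary's entropy keeps some weight on the better-off objectives, while the learner's entropy makes the policy ignore small weights.

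We make three contributions.

- We determine the zero-temperature limit of the equilibrium in every finite problem, for every limiting value of $\tau_w\log(1/\tau)$. The limits run from the maximum-entropy max-min policy to a leximin policy. To our knowledge, only these two extremes were previously understood (Theorem 3.1).
- We find the exact threshold on the learner's regularization below which some adversary guarantees approximate fairness. The upper and lower bounds agree, including the constant (Theorem 4.1).
- We show that ARAM's game, with a reference weight based on ranks, comes within a constant factor of the threshold for fixed $K$. ERAM's game is exponentially far from it already for $K=3$ (Theorem 4.4 and Proposition 6.1).

## 2 Background

**Multi-objective Markov decision process.** A MOMDP $\langle S,A,P,\mu,\mathbf r,\gamma\rangle$ has finite state and action spaces, with $|A|\ge2$, and rewards $\mathbf r(s,a)\in\mathbb R^K$, with $K\ge2$. The occupancy measures $d^\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ of stationary policies form the polytope [12]

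$$\Omega=\Big\{d\ge0:\ \sum_a d(s',a)=\mu(s')+\gamma\sum_{s,a}P(s'|s,a)d(s,a)\ \ \forall s'\Big\}.$$

With $d(s)=\sum_a d(s,a)$, the value vector and the cumulative entropy are

$$\mathbf V(d)=\sum_{s,a}d(s,a)\mathbf r(s,a),\qquad \tilde H(d)=-\sum_{s,a}d(s,a)\log\frac{d(s,a)}{d(s)}.$$

We also write $\mathbf V^\pi$ and $\tilde H(\pi)$. The max-min value is $v^*=\max_\pi\min_kV_k^\pi$. The function $\tilde H$ is continuous, takes values in $[0,\log|A|/(1-\gamma)]$, and is strictly concave on $\Omega$ (Appendix A.1).

**The regularized game.** For $\tau>0$ and $w$ in the simplex $\Delta^K$, a *soft best response* to $w$ is a maximizer of $\langle w,\mathbf V^\pi\rangle+\tau\tilde H(\pi)$. By strict concavity, its occupancy measure is unique and continuous in $w$.

In the game $\mathcal{RG}$ of [3], the learner maximizes and the adversary minimizes

$$\langle w,\mathbf V^\pi\rangle+\tau\tilde H(\pi)-\tau_wH(w),$$

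where $H$ is the Shannon entropy and $\tau_w>0$. Its Nash equilibria are the solutions of

$$\pi\text{ is a soft best response to }w,\qquad w(k)\propto c(k)\,e^{-V_k^\pi/\tau_w},\tag{1}$$

with $c\in\Delta^K$ uniform. Fixed points of ARAM satisfy (1) with $c$ a softmax of reward correlations. In that case $c(k)\ge e^{-2r_{\max}^2}/K$, where $r_{\max}=\max_{s,a,k}|r_k(s,a)|$.

In the tabular case, both algorithms use the natural policy gradient update [4]

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)^\alpha\exp\Big(\frac{1-\alpha}{\tau}Q^{\pi_t}_{w_t,\tau}(s,a)\Big),\qquad\alpha=1-\frac{\eta\tau}{1-\gamma}\in[0,1).\tag{2}$$

Here $\eta$ is the step size and $Q^\pi_{w,\tau}$ is the soft action value for the reward $\langle w,\mathbf r\rangle$.

**Leximin fairness.** The *leximin vector* $\ell$ is the value vector whose increasing rearrangement is lexicographically largest. It exists and is unique because the set of value vectors is compact and convex [1, Theorems 1 and 2]. For every value vector $u$,

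$$u_j>\ell_j\quad\Longrightarrow\quad u_i<\ell_i\le\ell_j\ \text{ for some }i.\tag{3}$$

Otherwise, a short step from $\ell$ toward $u$ would improve the sorted vector.

## 3 The Proposed Method

We first identify the policy that $\mathcal{RG}$ selects. We then give a criterion for good weights and derive two adversaries from it.

### 3.1 Max-min versus leximin

For a level $h\in[v^*,\infty]$, define

$$\Omega_h=\{d\in\Omega:\ V_k(d)\ge\min(\ell_k,h)\ \ \forall k\},\qquad d^{[h]}=\arg\max_{d\in\Omega_h}\tilde H(d).$$

The set $\Omega_h$ is what remains when progressive filling [2] is stopped at level $h$. Thus $\Omega_{v^*}$ consists of all max-min policies, and $\Omega_h$ consists of the leximin policies once $h\ge\max_k\ell_k$.

**Theorem 3.1.** *Fix a MOMDP. Let $(\pi_n,w_n)$ solve (1) with coefficients $\tau_n,\tau_{w,n}\to0$ and references $c_n$ satisfying $\inf_{n,k}c_n(k)>0$. If*

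$$\tau_{w,n}\log(1/\tau_n)\to L\in[0,\infty],$$

*then $d^{\pi_n}\to d^{[v^*+L]}$.*

*Proof:* See Appendix A.2.

Intuitively, an objective at height $x$ above $v^*$ receives weight about $e^{-x/\tau_w}$. This outweighs the learner's entropy when $x<\tau_w\log(1/\tau)$. ARAM's reference changes the weights only by bounded factors, so it obeys the same law as ERAM.

**Corollary 3.2.** *The limit $d^{[h]}$ is Pareto optimal if and only if every point of $\Omega_h$ is. In particular, if $L=0$, the game selects a Pareto-dominated policy whenever some max-min policy is Pareto dominated.*

*Proof:* See Appendix A.3.

The case $L=0$ includes $\tau=\tau_w$, the relation used in the tabular experiments of [3]. It also includes every power law $\tau=\tau_w^\nu$ with $\nu>0$.

### 3.2 Fairness at positive temperature

Theorem 3.1 concerns a limit in one fixed problem. To compare adversaries uniformly over problems, we relax (3).

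**Definition 3.3.** Let $v=\mathbf V^\pi$. An *$\epsilon$-objection* of objective $k$ is a value vector $u$ such that

$$u_k>v_k+\epsilon,\qquad u_j\ge\min(v_j,\,v_k+\epsilon)\quad\forall j.$$

The policy $\pi$ is *$(\epsilon,D)$-fair* if no objective $k$ with $v_k\le\min_jv_j+D$ has an $\epsilon$-objection.

An objection raises $k$ by more than $\epsilon$, and every objective that pays for it stays at or above $v_k+\epsilon$. The depth $D$ plays the role of $L$.

Leximin policies are always fair, by (3). A fair policy has $\min_kv_k\ge v^*-\epsilon$, since otherwise $\ell$ is an objection of the worst objective. If $D$ covers the range of the values, then no Pareto improvement of a fair policy raises any objective by more than $\epsilon$.

Define the learner's *entropy budget* $B$ and the *margin* $M_k$ of objective $k$ by

$$B=\frac{\tau\log|A|}{1-\gamma},\qquad M_k(w,v)=\epsilon\,w(k)-\sum_jw(j)\,(v_j-v_k-\epsilon)_+ .$$

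**Lemma 3.4.** *Let $\pi$ be a soft best response to $w$, and let $v=\mathbf V^\pi$. If $M_k(w,v)\ge B$, then objective $k$ has no $\epsilon$-objection.*

*Proof:* Every value vector $u$ satisfies $\langle w,u-v\rangle\le B$, because $0\le\tau\tilde H\le B$. An objection has $u_k-v_k>\epsilon$ and $u_j-v_j\ge-(v_j-v_k-\epsilon)_+$. Since $M_k\ge B>0$ forces $w(k)>0$, it would give $\langle w,u-v\rangle>M_k\ge B$. ∎

### 3.3 The chain adversary

Lemma 3.4 suggests choosing weights that make all margins equal. For $z\in\mathbb R^K$, define $q(z)$ from the largest coordinate downward by

$$q_k=1+\sum_j(z_j-z_k-1)_+\,q_j.\tag{4}$$

If $z=v/\epsilon$ and $w=q/\|q\|_1$, every margin equals $\epsilon/\|q\|_1$. The relevant constant is therefore

$$\Lambda(K,m)=\max_{z\in[0,m]^K}\|q(z)\|_1=\max_{z\in[0,m]^K}\ \sum_{n=0}^{K-1}\ \sum_{k_0,\dots,k_n}\ \prod_{i=1}^n(z_{k_i}-z_{k_{i-1}}-1)_+ .\tag{5}$$

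The second expression follows by expanding (4). Its nonzero terms are chains of objectives with consecutive gaps greater than one. It shows that $\Lambda\ge K$, and that $\Lambda$ is continuous in $m$ and nondecreasing in both arguments.

Objectives deeper than $D$ need no weight. Let $m=D/\epsilon$ and $\sigma>0$. Let $\chi$ equal $1$ on $[0,m]$, equal $0$ on $[m+\sigma,\infty)$, and be linear in between. The **chain adversary** responds to a value vector $v$ with

$$W_\sigma(v)=\frac{\tilde q}{\|\tilde q\|_1},\qquad\tilde q_k=\chi(z_k)\Big(1+\sum_j(z_j-z_k-1)_+\tilde q_j\Big),\qquad z_k=\frac{v_k-\min_jv_j}{\epsilon}.\tag{6}$$

A *chain equilibrium* is a policy $\pi$ that is a soft best response to $W_\sigma(\mathbf V^\pi)$.

### 3.4 The rank-regularized adversary

We next give an adversary that keeps the zero-sum structure. For $\rho\in(0,1]$, let $Z=\sum_{i=0}^{K-1}\rho^i$. Let $\mathcal C_\rho$ be the convex hull of the permutations of $(1,\rho,\dots,\rho^{K-1})/Z$. The game $\mathcal{RG}_\rho$ has payoff

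$$\langle w,\mathbf V^\pi\rangle+\tau\tilde H(\pi)+\tau_w\min_{c\in\mathcal C_\rho}D_{KL}(w\|c).$$

This payoff is continuous and concave in $d^\pi$. It is convex in $w$ because $D_{KL}$ is jointly convex. Hence a Nash equilibrium exists, and finding its policy is a convex program over $\Omega$.

Minimizing first over $w$ shows that an equilibrium satisfies (1), with $c$ maximizing $\sum_kc(k)e^{-V_k^\pi/\tau_w}$ over $\mathcal C_\rho$. By the rearrangement inequality,

$$c(k)=\rho^{\,\mathrm{rank}(k)-1}/Z,\tag{7}$$

where the worst objective has rank one. When values tie, $c$ is a convex combination of the vectors (7) over ways of breaking the ties.

For $\rho=1$, the game is $\mathcal{RG}$ up to an additive constant. For $\rho<1$, its equilibrium condition is ARAM's, with ranks in place of correlations.

## 4 Theoretical Analysis

Fix $K\ge2$, $\epsilon>0$, $D\ge0$ and $\gamma\in(0,1)$, and put

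$$m=D/\epsilon,\qquad B^*=\frac{\epsilon}{\Lambda(K,m)}.$$

**The exact threshold:** The chain adversary tolerates every budget below $B^*$, and no adversary tolerates a larger one.

**Theorem 4.1.**

*(a) For each $B_0<B^*$ there is $\sigma>0$ with the following property. In every MOMDP with $K$ objectives and $B\le B_0$, a chain equilibrium exists, and every chain equilibrium is $(\epsilon,D)$-fair.*

*(b) For each $B_0>B^*$ there is a one-state MOMDP, with values in $[-2\epsilon,D+\epsilon]^K$, in which the following holds when $B=B_0$. No soft best response to any weight is $(\epsilon,D)$-fair. Neither is any iterate of (2) started from the uniform policy, for any sequence of weights.*

*Proof:* See Appendix B.

Part (b) applies even to an adversary that knows the model and the whole history.

The threshold is explicit in small cases. For $K=2$ and $D\ge\epsilon$, we have $\Lambda=m+1$ and $B^*=\epsilon^2/(D+\epsilon)$. In general, $\Lambda$ grows as follows.

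**Proposition 4.2.**

1. *For fixed $K$ and $m\to\infty$, $\ \Lambda(K,m)\sim\big(m/(K-1)\big)^{K-1}$.*
2. *For fixed $m>0$ and $K\to\infty$, $\ \Lambda(K,m)=\Theta(K^{\lceil m\rceil})$.*
3. *For all integers $K\ge2$ and $m\ge1$, $\ \binom{K+m}{K}^{1/16}\le\Lambda(K,m)\le\binom{K+m}{K-1}\le\binom{K+m}{K}^2$.*

*Proof:* See Appendix C.

Taking $\tau$ very small does not remove the cost, because a finite training time acts as a temperature too.

**Corollary 4.3.** *There is a one-state MOMDP with at most $2\cdot4^K$ actions in which the following holds for every sequence of weights. If the iterate $\pi_t$ of (2), started from the uniform policy, is $(\epsilon,D)$-fair, then*

$$\tau<4(1-\gamma)B^*\qquad\text{and}\qquad\eta t>\frac1{4B^*}.$$

*Proof:* See Appendix B.3.

**Regularized adversaries:** We now bound the budgets that the zero-sum games tolerate.

**Theorem 4.4.** *Every equilibrium policy is $(\epsilon,D)$-fair in each of the following cases.*

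*(a) The game is $\mathcal{RG}$, with $\tau_w=\epsilon/\log K$ and $B\le\frac\epsilon2K^{-(m+1)}$.*

*(b) The game is $\mathcal{RG}_\rho$, with $\rho=\frac{K-1}{K+m}$, $\ \tau_w=\epsilon/\log\frac{K+m}{m+1}$ and $B\le\frac\epsilon2\rho^{K-1}(1-\rho)^{m+1}$. The last condition holds whenever*

$$B\le\frac\epsilon2\Big(\frac{K-1}{e(K+m)}\Big)^{K-1}.$$

*Proof:* See Appendix D.

**Remark 4.5.** For fixed $m>0$ and growing $K$, ERAM's adversary is within a factor $O(K)$ of optimal. For fixed $K$ and growing $m$, the rank-regularized adversary is within a factor $2e^{K-1}+o(1)$ of optimal. In this second regime the bound in (a) is exponentially small, and Section 6 shows that an exponential loss is unavoidable for $\mathcal{RG}$.

## 5 Related Works

**Max-min MORL.** Park et al. [11] use policy entropy to recover a stochastic max-min policy, and Byeon et al. [3] add the adversary's entropy. Zhou et al. [15] give fast policy gradient rates for the max-min value. These guarantees do not distinguish among max-min policies. Siddique et al. [13] use rank-dependent weights in reinforcement learning, and the objective underlying $\mathcal{RG}_\rho$ is an instance of rank-discounted utilitarianism [16]. Our contribution concerning such weights is the bound on the regularization they tolerate.

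**Selection by vanishing regularization.** Cominetti and San Martín [5] show that the exponential penalty path of a linear program converges to a lexicographic center, while its dual selects an entropy maximizer. The translated comparison point in Appendix A.2 is a standard device of that literature. Equation (1) is a logit equilibrium condition [10], and Leal [9] examines which zero-sum solvers return the maximum-entropy equilibrium.

The closest work is by Abernethy, Schapire and Syed [1]. They prove that exponentially accurate minimizers of the exponential loss converge to the leximin vector on polytopes. This gives the limiting value vector in Theorem 3.1 for a uniform reference and sufficiently large $L$. Their Lemma 1 is also the precursor of Theorem 4.4(a). Theorem 3.1 identifies the limiting policy for every $L$, including those for which their accuracy condition fails.

**Approximate leximin fairness.** Diana et al. [6], Henzinger et al. [8] and Hartman et al. [7] define approximations in terms of sorted vectors. Definition 3.3 is modeled on the tradeoff notion of [8], but compares each objective with itself. Example 7 of [8] shows that a noise-tolerant version of their notion can have no solution on a four-point set. Lemma B.1 gives an obstruction of this kind on a convex set, and Theorem 4.1 shows that its size is exactly optimal. Combining a separating weight with a fixed-point theorem follows the approach to intransitive preferences of Sonnenschein [14]. We know of no earlier appearance of the weights (4) or the threshold $B^*$.

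## 6 A Worked Example

Take $\gamma=1/2$, two equally likely absorbing states, actions $a\in\{0,1\}$, and

$$\mathbf r(s_1,a)=\big(a-\tfrac14,\ \tfrac12(\tfrac14-a),\ 1\big),\qquad\mathbf r(s_2,a)=(0,0,a).$$

With $x=\pi(1|s_1)$ and $y=\pi(1|s_2)$,

$$\mathbf V^\pi=\big(x-\tfrac14,\ \tfrac12(\tfrac14-x),\ 1+y\big),$$

and $\tilde H(\pi)$ is the sum of the binary entropies of $x$ and $y$. The max-min policies are those with $x=1/4$, and $\ell=(0,0,2)$. Raising $y$ costs nothing, yet Theorem 3.1 gives

$$y\ \longrightarrow\ \min\{1,\ \max\{\tfrac12,\ L-1\}\}.$$

With $\tau=\tau_w\to0$, the policy discards half of the free reward.

**Proposition 6.1.** *In this MOMDP, let $\epsilon<1/8$ and $D=3$. For any $\tau_w>0$, the equilibrium of $\mathcal{RG}$ is $(\epsilon,D)$-fair only if $\tau\le2^{-1/(2\epsilon)}$. With the parameters of Theorem 4.4(b), the equilibrium of $\mathcal{RG}_\rho$ is $(\epsilon,D)$-fair whenever $\tau\le\epsilon^3/60$.*

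*Proof:* See Appendix D.

At $\epsilon=0.01$, the uniform reference needs $\tau<10^{-15}$, while $\tau=10^{-8}$ suffices with the rank reference.

## 7 Conclusion

We have shown that the regularized game for max-min MORL carries out progressive filling up to the level $v^*+\tau_w\log(1/\tau)$ and maximizes entropy beyond it. Equal coefficients therefore select a dominated policy whenever the max-min criterion permits one. We have also determined the exact entropy budget up to which an adversary can guarantee approximate fairness. The chain adversary reaches this threshold, and a rank-based reference approaches it within the zero-sum framework.

## References

[1] J. Abernethy, R. E. Schapire, U. Syed. Lexicographic optimization: Algorithms and stability. arXiv:2405.01387, 2024.

[2] D. Bertsekas, R. Gallager. *Data Networks*, 2nd ed. Prentice Hall, 1992.

[3] W. Byeon, G. Park, J. Chae, A. Leshem, Y. Sung. Multi-objective reinforcement learning with max-min criterion: A game-theoretic approach. NeurIPS, 2025.

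[4] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

[5] R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 1994.

[6] E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth, S. Sharifi-Malvajerdi. Lexicographically fair learning: Algorithms and generalization. arXiv:2102.08454, 2021.

[7] E. Hartman, A. Hassidim, Y. Aumann, E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. arXiv:2303.12506, 2023.

[8] M. Henzinger, C. Peale, O. Reingold, J. H. Shen. Leximax approximations and representative cohort selection. arXiv:2205.01157, 2022.

[9] L. Leal. Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308, 2026.

[10] R. D. McKelvey, T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.

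[11] G. Park, W. Byeon, S. Kim, E. Havakuk, A. Leshem, Y. Sung. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. ICML, 2024.

[12] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[13] U. Siddique, P. Weng, M. Zimmer. Learning fair policies in multi-objective (deep) reinforcement learning with average and discounted rewards. ICML, 2020.

[14] H. Sonnenschein. Demand theory without transitive preferences, with applications to the theory of competitive equilibrium. In *Preferences, Utility, and Demand*, 1971.

[15] R. Zhou, T. Liu, D. Kalathil, P. R. Kumar, C. Tian. Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning. NeurIPS, 2022.

[16] S. Zuber, G. B. Asheim. Justifying social discounting: The rank-discounted utilitarian approach. *Journal of Economic Theory*, 2012.

## A Supplementary Materials for Section 3

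### A.1 Strict concavity of $\tilde H$

Write $\tilde H(d)=\sum_sf(d(s,\cdot))$, where $f(x)=-\sum_ax_a\log(x_a/\|x\|_1)$. By the log-sum inequality, $f$ is concave, and it is affine on a segment only if the endpoints are linearly dependent.

Suppose that $\tilde H$ is affine on $[d,d']\subset\Omega$. Then $d$ and $d'$ induce the same action distribution at every state that both visit, so a single stationary policy is consistent with both. The flow equations of a fixed policy have a unique solution, and hence $d=d'$.

### A.2 Proof of Theorem 3.1

Let $h=v^*+L$, and fix $d^\ell\in\Omega$ with $\mathbf V(d^\ell)=\ell$. By compactness, we may assume that $d_n=d^{\pi_n}\to\bar d$, and it suffices to show that $\bar d=d^{[h]}$. Put $\bar v=\mathbf V(\bar d)$. From (1) and the lower bound on $c_n$,

$$\tau_{w,n}\log w_n(k)\ \to\ \min_j\bar v_j-\bar v_k.\tag{8}$$

For $d\in\Omega$, let $d_n'=d_n+\frac12(d-\bar d)$. This point satisfies the flow equations. It is nonnegative for large $n$, since then $d_n\ge\bar d/2$. Comparing the soft best response $d_n$ with $d_n'$ gives

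$$\langle w_n,\mathbf V(d)-\bar v\rangle\ \le\ 2\tau_n\big(\tilde H(d_n)-\tilde H(d_n')\big).\tag{9}$$

**Step 1: $\bar d$ is max-min optimal.** By (8), $\langle w_n,\bar v\rangle\to\min_j\bar v_j$. Taking $d=d^\ell$ in (9) and using $\langle w_n,\ell\rangle\ge v^*$ gives $\min_j\bar v_j=v^*$. Consequently,

$$\tau_{w,n}\log\big(w_n(k)/\tau_n\big)\ \to\ h-\bar v_k.\tag{10}$$

**Step 2: $\bar d\in\Omega_h$.** Suppose not. Among the indices with $\bar v_k<\ell_k$, choose $k$ with the smallest $\bar v_k$. Then $\bar v_k<h$, so $\tau_n/w_n(k)\to0$ by (10).

If $\bar v_j>\ell_j$, then (3) supplies $i$ with $\bar v_i<\ell_i\le\ell_j$. Hence $\bar v_k\le\bar v_i<\bar v_j$, and (8) gives $w_n(j)/w_n(k)\to0$.

Take $d=d^\ell$ in (9) and divide by $w_n(k)$. All negative terms on the left tend to zero, so the left side has limit inferior at least $\ell_k-\bar v_k>0$. The right side tends to zero, a contradiction.

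**Step 3: $\bar d$ maximizes entropy on $\Omega_h$.** If $\ell_k\le h$, then $V_k=\ell_k$ throughout $\Omega_h$. Indeed, $V_k>\ell_k$ would by (3) give an $i$ with $V_i<\ell_i=\min(\ell_i,h)$.

Fix $\sigma\in(0,1)$ and let $d=(1-\sigma)d^{[h]}+\sigma d^\ell\in\Omega_h$. Suppose that $V_k(d)<\bar v_k$. Since $d$ and $\bar d$ both lie in $\Omega_h$, we must have $\ell_k>h$. Therefore

$$\bar v_k>V_k(d)\ge(1-\sigma)h+\sigma\ell_k>h,$$

and $w_n(k)/\tau_n\to0$ by (10).

Divide (9) by $\tau_n$. Again all negative terms on the left tend to zero. By continuity and concavity,

$$\tilde H(\bar d)\ \ge\ \tilde H\big(\tfrac12(\bar d+d)\big)\ \ge\ \tfrac12\tilde H(\bar d)+\tfrac12\tilde H(d).$$

Letting $\sigma\to0$ gives $\tilde H(\bar d)\ge\tilde H(d^{[h]})$. Strict concavity yields $\bar d=d^{[h]}$. ∎

### A.3 Proof of Corollary 3.2

Write $\bar d=d^{[h]}$. We first show that $\operatorname{supp}d\subseteq\operatorname{supp}\bar d$ for every $d\in\Omega_h$.

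Suppose not, and follow a positive-probability trajectory of the policy of $d$ to its first pair $(s,a)$ outside $\operatorname{supp}\bar d$. The state $s$ is initial or is reached from a pair in $\operatorname{supp}\bar d$. Hence $\bar d(s)>0$ and $\bar d(s,a)=0<d(s,a)$.

Along $(1-\sigma)\bar d+\sigma d$, the entropy term of this state has right derivative $+\infty$ at $\sigma=0$. The right derivatives of the other states' terms are bounded below, by concavity. This contradicts the maximality of $\bar d$.

Now suppose that some $d\in\Omega_h$ is dominated by $d'\in\Omega$. By the support inclusion, $\bar d+\sigma(d'-d)\in\Omega$ for small $\sigma>0$, and this point dominates $\bar d$. The converse holds because $\bar d\in\Omega_h$. ∎

## B Proofs of Theorem 4.1 and Corollary 4.3

### B.1 Proof of Theorem 4.1(a)

By continuity, choose $\sigma>0$ with $\epsilon/\Lambda(K,m+\sigma)\ge B_0$.

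Expanding (6) writes each $\tilde q_k$ as a sum over chains as in (5), with an extra factor $\chi(z_{k_i})\in[0,1]$ for each member of the chain. Thus $\tilde q$ is continuous in $v$. Only coordinates in $[0,m+\sigma]$ contribute, and the worst objective contributes at least one. Hence

$$1\le\|\tilde q\|_1\le\Lambda(K,m+\sigma).$$

Let $d_w$ be the occupancy measure of the soft best response to $w$. The map $w\mapsto W_\sigma(\mathbf V(d_w))$ is continuous on $\Delta^K$, so Brouwer's theorem gives a chain equilibrium.

At any chain equilibrium with value vector $v$, an objective with $v_k\le\min_jv_j+D$ has $\chi(z_k)=1$. Therefore

$$M_k(W_\sigma(v),v)=\frac{\epsilon}{\|\tilde q\|_1}\Big(\tilde q_k-\sum_j(z_j-z_k-1)_+\tilde q_j\Big)=\frac\epsilon{\|\tilde q\|_1}\ge B_0\ge B.$$

Lemma 3.4 completes the proof. ∎

### B.2 Proof of Theorem 4.1(b)

Let $z$ attain the maximum in (5). Put $\bar w=q(z)/\Lambda(K,m)$ and $b=\epsilon(z-\langle\bar w,z\rangle\mathbf 1)$. For all $j$ and $k$,

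$$\langle\bar w,b\rangle=0,\qquad b_k\le D,\qquad b_k-b_j\le D,\qquad M_k(\bar w,b)=B^*.$$

Define the polytope

$$X=\{x\in[-\epsilon,D+\epsilon]^K:\ \langle\bar w,x\rangle\le0\}.$$

**Lemma B.1.** *Suppose that every point of $X$ is a value vector. A policy whose value vector satisfies $\langle\bar w,v\rangle<-B^*$ is not $(\epsilon,D)$-fair.*

*Proof:* If $\min_jv_j<-\epsilon$, then $0\in X$ is an objection of the worst objective. So assume that $\min_jv_j\ge-\epsilon$.

Choose $k$ minimizing $v_k-b_k$. Then $v_j-v_k\ge b_j-b_k\ge-D$ for all $j$, which gives

$$v_k\le\min_jv_j+D,\qquad M_k(\bar w,v)\le M_k(\bar w,b)=B^*.$$

Also $v_k-b_k\le\langle\bar w,v-b\rangle<0$, so $v_k<D$.

Set $u_k=v_k+\epsilon$ and $u_j=\min(v_j,v_k+\epsilon)$ for $j\ne k$. Then $u\in[-\epsilon,D+\epsilon)^K$ and

$$\langle\bar w,u\rangle=\langle\bar w,v\rangle+M_k(\bar w,v)<0.$$

For small $\sigma>0$, the vector $u+\sigma\mathbf 1$ lies in $X$ and is an $\epsilon$-objection of $k$. ∎

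**The MOMDP.** Fix $\delta>0$ and an integer $N\ge1$. There is one state. The actions are the pairs $(x,i)$, where $x$ is one of the $E$ vertices of $X$ and $i\in\{0,\dots,N\}$. The rewards are

$$\mathbf r(x,0)=(1-\gamma)x,\qquad\mathbf r(x,i)=(1-\gamma)(x-\delta\mathbf 1)\quad(i\ge1).$$

Every point of $X$ is a value vector. A policy that chooses $i\ge1$ with probability $y$ has value $x-\delta y\mathbf 1$ for some $x\in X$. By Lemma B.1, it is not fair if $\delta y>B^*$.

**The learner's policies.** With one state, soft action values equal $\langle w,\mathbf r(a)\rangle$ up to a constant independent of $a$. All policies in the statement therefore have the form $\pi(a)\propto\exp\langle\xi,\mathbf r(a)\rangle$ with $\xi\ge0$.

A soft best response has $\xi=w/\tau$. The iterates of (2) have $\xi_0=0$ and $\xi_{t+1}=\alpha\xi_t+(1-\alpha)w_t/\tau$, so $\|\xi_t\|_1=(1-\alpha^t)/\tau$. In both cases $\|\xi\|_1\le1/\tau$, and

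$$\frac y{1-y}=N\exp\big(-(1-\gamma)\delta\|\xi\|_1\big).\tag{11}$$

**Choice of parameters.** Since $B^*\le\epsilon/2$, we can choose $\delta$ with $B^*<\delta<\min(B_0,\epsilon)$. All values then lie in $[-2\epsilon,D+\epsilon]^K$. The condition $B=B_0$ means that $(1-\gamma)/\tau=\log(E(N+1))/B_0$. By (11),

$$\frac y{1-y}\ \ge\ N\big(E(N+1)\big)^{-\delta/B_0}\ \to\ \infty\qquad(N\to\infty).$$

For large $N$, we have $\delta y>B^*$ for all these policies simultaneously. ∎

### B.3 Proof of Corollary 4.3

Use the same construction with $N=1$ and $\delta=4B^*$. Each vertex of $X$ is a vertex of the cube or the point where the hyperplane crosses one of its edges. Hence $E\le2^K+K2^{K-1}\le4^K$.

Fairness requires $y\le1/4$, so (11) gives $4(1-\gamma)B^*\|\xi_t\|_1\ge\log3>1$. Both claims follow from

$$\|\xi_t\|_1=\frac{1-\alpha^t}\tau\le\min\Big\{\frac1\tau,\ \frac{\eta t}{1-\gamma}\Big\}.\qquad∎$$

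## C Proof of Proposition 4.2

For $n\ge1$, a set of $n+1$ indices has at most one ordering that contributes to (5). Its gaps sum to at most $m$, so by the AM–GM inequality it contributes at most $(m/n-1)_+^n$.

For a lower bound, place $\lfloor K/(n+1)\rfloor$ coordinates at each of $0,m/n,\dots,m$, and place the rest anywhere. Together these give

$$\max_{1\le n<K}\Big\lfloor\frac K{n+1}\Big\rfloor^{n+1}\Big(\frac mn-1\Big)_+^n\ \le\ \Lambda(K,m)\ \le\ K+\sum_{n=1}^{K-1}\binom K{n+1}\Big(\frac mn-1\Big)_+^n.\tag{12}$$

**Part 1.** The term $n=K-1$ dominates on both sides of (12).

**Part 2.** If $m\le1$, then $\Lambda=K$. Otherwise, for large $K$, the largest $n$ with a nonzero term is $\lceil m\rceil-1$. This term has order $K^{\lceil m\rceil}$ on both sides.

**Part 3.** Since $(m/n-1)_+^n\le\binom mn$, Vandermonde's identity gives

$$\Lambda\le\sum_{n\ge0}\binom K{n+1}\binom mn=\binom{K+m}{K-1}\le K\binom{K+m}K\le\binom{K+m}K^2.$$

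For the lower bound, let $x=\min(K,m)$ and $y=\max(K,m)\ge2$.

Suppose that $x\le7$. Then $\binom{K+m}K\le(y+1)^x\le y^{14}$. Also $\Lambda\ge y$, because $\Lambda\ge K$ and $\Lambda\ge\Lambda(2,m)=m+1$.

Suppose that $x\ge8$, and take $n=\lfloor x/8\rfloor\ge x/16$. Then $n+1\le x/4$, so $\lfloor K/(n+1)\rfloor\ge3K/x$. Also $m/n-1\ge7m/x$. By (12),

$$\Lambda\ \ge\ (21y/x)^{x/16}\ \ge\ (2ey/x)^{x/16}\ \ge\ \binom{x+y}x^{1/16}.\qquad∎$$

## D Proofs of Theorem 4.4 and Proposition 6.1

**Proof of Theorem 4.4.** Put $p=e^{-\epsilon/\tau_w}$. In case (a), $\rho=1$ and $p=1/K$. In case (b), $p=1-\rho$. In both cases, $Z\le1/p$.

Let $v$ be the equilibrium value vector. Every reference of the form (7) satisfies

$$c(k)\ge\rho^{K-1}/Z,\qquad\sum_{j:\,v_j>v_k}c(j)\le(Z-1)\,c(k).$$

These inequalities are linear in $c$, so they also hold for the convex combinations that arise from ties.

Suppose that $x=v_j-v_k-\epsilon>0$. Then (1) gives

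$$w(j)\,x=w(k)\frac{c(j)}{c(k)}\,p\,xe^{-x/\tau_w}\le w(k)\frac{c(j)}{c(k)}\cdot\frac{p\,\tau_w}e.$$

Sum over such $j$, and use $p(Z-1)\le1-p\le\log(1/p)=\epsilon/\tau_w$. This yields

$$M_k(w,v)\ge(1-1/e)\,\epsilon\,w(k)\ge\tfrac\epsilon2w(k).$$

If $v_k\le\min_jv_j+D$, then

$$w(k)\ge c(k)\,e^{-(v_k-\min_jv_j)/\tau_w}\ge\rho^{K-1}p^{m+1}.$$

Lemma 3.4 now proves both cases. The last assertion of (b) follows from

$$(1-\rho)^{m+1}=\Big(1+\frac{K-1}{m+1}\Big)^{-(m+1)}\ge e^{-(K-1)}.\qquad∎$$

**Proof of Proposition 6.1.** The depth $D=3$ covers all objectives. Fairness gives $V_2^\pi\ge-\epsilon$, so $x\le\frac14+2\epsilon<\frac12$. It also gives $y\ge1-\epsilon>\frac78$, since otherwise setting $y=1$ produces an objection.

The soft best response satisfies

$$\tau\log\frac x{1-x}=w(1)-\frac{w(2)}2,\qquad\tau\log\frac y{1-y}=w(3).$$

Since $x<1/2$, the first equation gives $w(2)>2w(1)$. By (1) with uniform $c$,

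$$\tau_w\log2<V_1^\pi-V_2^\pi=\tfrac32(x-\tfrac14)\le3\epsilon.$$

Moreover, $V_3^\pi>3/2$ and $\min_kV_k^\pi\le0$. The second equation therefore gives

$$\tau\le\tau\log7\le w(3)\le e^{-3/(2\tau_w)}\le2^{-1/(2\epsilon)}.$$

For $\mathcal{RG}_\rho$, we have $B=2\tau\log2$ and $K+m=3+3/\epsilon\le27/(8\epsilon)$. Theorem 4.4(b) thus applies whenever $2\tau\log2\le128\epsilon^3/(729e^2)$, which holds for $\tau\le\epsilon^3/60$. ∎

## E Limitations

Our positive results concern equilibria. We do not prove that single-loop updates converge to them, and the convergence theorem of [3] assumes a lower bound on $\tau\tau_w$ that excludes the zero-temperature limit.

The equilibrium of $\mathcal{RG}_\rho$ solves a convex program, but we give no efficient method for finding a chain equilibrium. Whether a convex regularizer can reach $B^*$ exactly for every $K$ remains open.

Finally, $B^*$ is a worst-case threshold, and the construction that matches its constant uses many actions. Particular problems may tolerate larger budgets.
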